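\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\KK}{\mathscr{K}}
\newcommand{\word}[1]{\langle #1 \rangle}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{dfn}{Definition}[section]

\title{Markov substitute processes : phase transitions in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a stationary Markov substitute process is determined by its
exponents when its substitutions can perform any finite change of the text.
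The answer is negative in a strong sense: the Gibbs measures of any
translation invariant finite range potential on $\Z^d$ are in affine
bijection with the phases of such a one-dimensional model.
\end{abstract}

\section{Introduction}

In the Markov substitute models of \cite{CM}, some pairs of expressions can be
exchanged in any context, and each exchange multiplies the probability of the
text by a constant. With all the pairs $\{ayb, ay'b\}$, where $a, y, y', b$
are single words, Catoni and Mainguy recover Markov chains, and show that the
constants determine the transition matrix. This suggests a question about
other families of pairs. Can two different stationary ergodic texts obey the
same substitution rules with the same constants? To exclude conserved
quantities and frozen texts, we require that the substitutions can almost
surely perform any finite change of the text. Finitely many numbers then
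determine all the conditional laws of a one-dimensional process, and one may
expect uniqueness.

We show that uniqueness fails. By keeping only some of the pairs
$\{ayb, ay'b\}$, one obtains the exact phase diagram of any finite range Gibbs
model with finitely many spin values, in any dimension
(Proposition~\ref{prop:main}). For instance, word frequencies can
bifurcate at Onsager's critical point, with critical exponent $1/8$.

The known phase transitions for Gibbs measures and chains on the line use
infinitely many interaction parameters \cite{Dyson,BK}, infinite alphabets
\cite{Spitzer,Lucas}, or forbidden strings \cite{Krieger,Meyerovitch}. Here the
dictionary and the set of rules are finite, and every string has positive
probability. The closest construction we know is that of \cite{Meyerovitch},
where the record of a walk in a fixed scenery yields a subshift with many
Gibbs measures. We also record the work of a walker, but ours rewrites the
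scenery, and the main task is to characterize the law of the record by finitely
many substitutions.

\section{Definition of the phases of a Markov substitute model}

Let $D$ be a finite dictionary. We call its elements words, and write $D^*$
for the set of finite strings of words, including the empty string
$\varepsilon$. Let $\PP$ be a finite set of pairs $\{y,y'\}$ of distinct
strings of equal lengths, with real exponents $\beta(y,y') = -\beta(y',y)$.
A \emph{substitution} replaces one occurrence of $y$ by $y'$. We write
$x \sim x'$, and say that the strings $x$ and $x'$ are connected, when a path of
substitutions leads from one to the other. The \emph{weight} of a path is the
sum of its exponents.

For $\omega \in D^{\Z}$, put $\omega_{i:j} = \omega_i \cdots \omega_j$. For a
stationary probability measure $\mu$ on $D^{\Z}$ and $x \in D^L$, put
$\mu(x) = \mu(\omega_{1:L} = x)$.

\begin{dfn}
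A stationary probability measure $\mu$ on $D^{\Z}$ is a Markov substitute
measure for $(\PP,\beta)$ when
\begin{equation}\label{eq:sub}
\mu(x_1 y' x_2) = \mu(x_1 y x_2) \exp\bigl(\beta(y,y')\bigr),
\qquad \{y,y'\} \in \PP,\ x_1, x_2 \in D^*.
\end{equation}
\end{dfn}

In the notation of \cite{CM}, this says that for each $L$ the law of
$\omega_{1:L}$ belongs to $\mathfrak{M}(D^L,\PP)$, with exponents $\beta$. Let
$A$ be an event on which $y$ occupies a given position, and let $A'$ be its
image under the substitution of $y'$ at this position. By the monotone class
theorem, \eqref{eq:sub} implies
\begin{equation}\label{eq:subA}
\mu(A') = \mu(A) \exp\bigl(\beta(y,y')\bigr).
\end{equation}

Uniqueness may fail for two simple reasons. Take $D = \{a,b\}$ and $\beta = 0$.
The pair $\{ab,ba\}$ conserves word counts, and every i.i.d. process satisfies
\eqref{eq:sub}. The pair $\{aa,ab\}$ admits the uniform i.i.d. process, but
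also the frozen text $\cdots bbb \cdots$. The next definition rules out both
situations.

\begin{dfn}\label{dfn:phase}
A sequence $\omega \in D^{\Z}$ is \emph{rich} when every string occurs in it
infinitely often on each side of the origin. A \emph{phase} of $(\PP,\beta)$ is
a stationary Markov substitute measure carried by rich sequences. The family
$\PP$ is \emph{irreducible} when, for any rich $\omega$ and any $\omega'$ that
differs from $\omega$ at finitely many positions,
$\omega_{-k:k} \sim \omega'_{-k:k}$ for all large $k$.
\end{dfn}

\begin{prop}\label{prop:elem}
The phases of $(\PP,\beta)$ form a convex set, whose extreme points are the
ergodic Markov substitute measures with full support. If $\PP$ is irreducible,
then for any finite $\Delta \subset \Z$, all the phases share a positive version
of the conditional law of $\omega_{\Delta}$ given
$\omega_{\Z \setminus \Delta}$.
\end{prop}

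\begin{proof}
Convexity is clear, and a phase has full support. An ergodic measure with full
support is carried by rich sequences, and is extreme among all stationary
measures. Suppose that a phase $\mu$ has a shift invariant event $A$ with
$0 < \mu(A) < 1$. This event is almost surely equal to a tail event
\cite[Proposition 14.9]{Georgii}, and tail events are preserved by
substitutions. By \eqref{eq:subA}, $\mu(\cdot \mid A)$ and
$\mu(\cdot \mid A^c)$ are phases, so that $\mu$ is not extreme.

Assume now that $\PP$ is irreducible. For a rich $\omega$, fix a path to each
$\omega'$ that agrees with $\omega$ outside $\Delta$. For every phase and all
large $k$, the ratio $\mu(\omega'_{-k:k})/\mu(\omega_{-k:k})$ is the exponential
of the weight of this path. The martingale convergence theorem ends the proof.
\end{proof}

Two phases of an irreducible model therefore constitute a phase transition in
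the usual sense of Dobrushin, Lanford and Ruelle.

\section{Gibbs measures as phases of Markov substitute models}

Fix integers $d, r \geq 1$ and a finite set of spins $S$. A \emph{potential}
is a translation invariant family of functions $\Phi_A : S^A \to \mathbb{R}$,
indexed by the finite subsets of $\Z^d$, such that $\Phi_A = 0$ when the
diameter of $A$ in the sup norm exceeds $r$. Let
$N = \{n \in \Z^d : 0 < \|n\|_\infty \leq r\}$, and write
$\sigma_{p+N} = (\sigma(p+n))_{n \in N}$ for $\sigma \in S^{\Z^d}$. Define
positive transition probabilities $\Gamma(s \mid \eta)$, for $s \in S$ and
$\eta \in S^N$, by
\[
\Gamma\bigl(\sigma(0) \mid \sigma_N\bigr) \propto
\exp\Bigl(-\sum_{A \ni 0} \Phi_A(\sigma)\Bigr).
\]
Let $K_p$ be the Markov kernel on $S^{\Z^d}$ that redraws $\sigma(p)$ according
to $\Gamma(\cdot \mid \sigma_{p+N})$. The Gibbs measures of $\Phi$ are the
probability measures $g$ such that $gK_p = g$ for all $p$
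\cite[Theorem 1.33]{Georgii}. They form a non-empty compact convex set
$\GG(\Phi)$. We do not require them to be translation invariant.

\begin{prop}\label{prop:main}
There are a finite dictionary $D$ and an irreducible family of pairs
\[
\PP \subset \bigl\{ \{ayb, ay'b\} : a, y, y', b \in D \bigr\},
\]
depending only on $(d,r,S)$, with the following property. For any potential
$\Phi$, there are exponents $\beta$ and an affine homeomorphism
$g \mapsto \mu_g$, for the weak topologies, from $\GG(\Phi)$ onto the set of
all the phases of $(\PP,\beta)$.

Moreover, there are sets $E_s \subset D^2$ and a constant $\kappa_0 > 0$,
depending only on $(d,r,S)$, such that, with
$\lambda = \frac12 \min_{s,\eta} \Gamma(s \mid \eta)$,
\begin{equation}\label{eq:read}
\sum_{x \in E_s} \mu_g(x) = \kappa_0 \bigl[ g\bigl(\sigma(0) = s\bigr) -
\lambda \bigr], \qquad s \in S.
\end{equation}
\end{prop}

The proof fills the rest of this section. The text will be the record of a
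machine that runs a Gibbs sampler on $\Z^d$. We first show that finitely many
rules account for the equivalence of its programs, given enough left context.
We then turn these rules into substitutions and find all the phases. A change
of coordinates finally puts the pairs in the required form.

A \emph{state} of the machine is $m = (z,\sigma)$, where
$z = (p_1,p_2) \in (\Z^d)^2$ is a pair of pointers and $\sigma \in S^{\Z^d}$ is
the memory. Let $(e_k)$ be the canonical basis of $\Z^d$. For $i \in \{1,2\}$,
$e \in \{\pm e_1, \dots, \pm e_d\}$, $\tau \in \{-1,0,1\}^d$ and $s \in S$, the
machine has the following \emph{instructions}.
\begin{itemize}
\item The \emph{move} $t_i^e$ adds $e$ to $p_i$, and the \emph{reset} $\rho_i$
sets $p_i$ to $0$.
\item The \emph{check} $c_\tau$ does nothing if $z$ belongs to
$\Omega_\tau = \{z : \sgn(p_2 - p_1) = \tau\}$, where the sign is taken
coordinatewise. Otherwise it sets $z$ to $(0,\tau)$. In both cases the new value
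of $z$ is in $\Omega_\tau$.
\item The \emph{forced write} $f_i^s$ and the \emph{weighted write} $w_i^s$
both set $\sigma(p_i)$ to $s$.
\end{itemize}
Put $\kappa = (4d + 3^d + 4)^{-1}$. In state $m$, each move, reset or check
$a$ has probability $Q_m(a) = \kappa$, and
\[
Q_m(f_i^s) = \kappa\lambda, \qquad
Q_m(w_i^s) = \kappa\bigl[\Gamma(s \mid \sigma_{p_i+N}) - \lambda\bigr].
\]
These probabilities sum to one and are at least $\kappa\lambda$. A
\emph{program} is a finite sequence of instructions. We write $m \cdot u$ for
the state reached from $m$ by the program $u$, and extend $Q$ by
$Q_m(uv) = Q_m(u) Q_{m \cdot u}(v)$. Note that the motion of the pointers
under a given program does not depend on the memory.

For each $p \in \Z^d$, fix a shortest product $t_i^p$ of moves of pointer $i$
with total displacement $p$, and put
\[
t^z = t_1^{p_1} t_2^{p_2}, \qquad j_i(p) = \rho_i t_i^p, \qquad
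j(z) = j_1(p_1) j_2(p_2), \qquad o = j(0,0) = \rho_1\rho_2.
\]
Let $H_\tau$ consist of the vectors $\pm(e_k,e_k)$ and of the non-zero vectors
$(0,\tau_k e_k)$, for $1 \leq k \leq d$. The points of $\Omega_\tau$ are exactly
those obtained by adding to $(0,\tau)$ a finite sum of elements of $H_\tau$.
Fix an order on $N$, and for $\eta \in S^N$ put
$\phi_\eta = \prod_{n \in N} t_1^n f_1^{\eta_n} t_1^{-n}$.

Let $\equiv$ be the smallest equivalence relation on programs that is
compatible with concatenation and contains the following finite list of
\emph{rules}:
\begin{align}
& t_i^e t_i^{e'} \equiv t_i^{e'} t_i^e, \quad
t_i^e t_i^{-e} \equiv \varepsilon, \quad
t_i^e \rho_i \equiv \rho_i, \quad \rho_i\rho_i \equiv \rho_i, \tag{R1}\\
& ab \equiv ba, \qquad a \in \{t_i^e, \rho_i\}, \quad
b \in \{t_{3-i}^{e'}, \rho_{3-i}, f_{3-i}^s, w_{3-i}^s\}, \tag{R2}\\
& j(0,\tau) c_\tau \equiv j(0,\tau), \quad
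c_\tau t^h c_\tau \equiv c_\tau t^h \ \ (h \in H_\tau), \quad
c_{\tau'} c_\tau \equiv j(0,\tau) \ \ (\tau' \neq \tau), \tag{R3}\\
& c_0 f_1^s \equiv c_0 f_2^s, \quad c_0 w_1^s \equiv c_0 w_2^s, \tag{R4}\\
& f_1^{s'} f_1^s \equiv f_1^s, \quad w_1^s f_1^s \equiv w_1^s, \tag{R5}\\
& c_\tau f_1^s f_2^{s'} \equiv c_\tau f_2^{s'} f_1^s, \quad
c_\tau f_1^s w_2^{s'} f_1^s \equiv c_\tau f_1^s w_2^{s'}
\qquad (\tau \neq 0), \tag{R6}\\
& \phi_\eta w_1^s \equiv \phi_\eta f_1^s. \tag{R7}
\end{align}
Checks and forced writes act as assertions about the state that can be carried
along a program. Expressing the preservation of an assertion by an equation,
as in (R3) and (R6), is an idea from program verification \cite{Kozen}.

\begin{lemma}\label{lem:sound}
If $u \equiv v$, then $m \cdot u = m \cdot v$ for every $m$, and
$Q_m(v)/Q_m(u)$ does not depend on $m$.
\end{lemma}

\begin{proof}
The conclusion defines an equivalence relation compatible with concatenation,
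so that it is enough to check the rules. For (R1), (R2) and (R5) this is
immediate. For (R3), we use that $z \in \Omega_\tau$ after $c_\tau$, that
$\Omega_\tau + H_\tau \subset \Omega_\tau$, and that the sets $\Omega_\tau$ are
disjoint. For (R4) and (R6), we use that the pointers are equal after $c_0$ and
distinct after any other check. In (R1)--(R6), any weighted write has the same
probability on both sides, and the other instructions have constant
probabilities. Finally, $\sigma_{p_1+N} = \eta$ after $\phi_\eta$, so that the
ratio in (R7) is $\lambda/(\Gamma(s \mid \eta) - \lambda)$.
\end{proof}

For $p \in \Z^d$ and a symbol $a = f^s$ or $a = w^s$, define the \emph{block}
$[p,a] = j(p,p)\, a_1\, o$. It writes the spin $s$ at the site $p$.

\begin{lemma}\label{lem:blocks}
Suppose that the program $u$, started with pointers $z$, ends with pointers
$z'$. Let $B$ be the product of the blocks that list its successive writes,
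each with its site, its spin and its kind (forced or weighted). Then
$j(z) u \equiv B j(z')$.
\end{lemma}

\begin{proof}
By induction, we may assume that $u$ is a single instruction. By (R1) and (R2),
$j_1(p)$ commutes with $j_2(p')$, $j_i(p) t_i^{p'} \equiv j_i(p+p')$, and
$j_i(p) j_i(p') \equiv j_i(p')$. This settles moves and resets, and shows that
$j(z) j(z'') \equiv j(z'')$ for all $z''$.

We claim that $j(z) c_\tau \equiv j(z)$ for $z \in \Omega_\tau$. This holds at
$(0,\tau)$ by (R3). If it holds at $z$ and $h \in H_\tau$, then
\[
j(z+h) c_\tau \equiv j(z) c_\tau t^h c_\tau \equiv j(z) c_\tau t^h
\equiv j(z+h),
\]
and the claim follows. If $z \in \Omega_{\tau'}$ with $\tau' \neq \tau$, then
$j(z) c_\tau \equiv j(z) c_{\tau'} c_\tau \equiv j(z) j(0,\tau) \equiv
j(0,\tau)$. This settles checks.

Let now $u = a_i$ be a write, and put $p = p_i$ and $k = 3-i$. The claim and
(R4) give $j(p,p) a_1 \equiv j(p,p) a_2$. Using (R2), we get
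\[
j(p,p) a_i \equiv j(p,p) j_i(p) a_k \equiv j(p,p) a_k j_i(p)
\equiv j(p,p) a_1 j_i(p).
\]
Therefore
\[
j(z) a_i \equiv j(p,p) j_k(p_k) a_i \equiv j(p,p) a_i j_k(p_k)
\equiv j(p,p) a_1 j(z) \equiv [p,a]\, j(z). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:complete}
Let $x, u, v$ be programs such that $x$ begins with $o$ and
$m \cdot xu = m \cdot xv$ for some state $m$. Let $\Lambda$ be the set of sites
written by $u$ or by $v$ when they are run after $x$. If $x$ writes at every
site of $\Lambda \cup (\Lambda + N)$, then $xu \equiv xv$.
\end{lemma}

\begin{proof}
Let $p \neq q$ be two sites. Put $j(p,q)$ before, and $o$ after, both sides of
(R5), (R6) and (R7), taking $\tau = \sgn(q-p)$. Lemma~\ref{lem:blocks} gives
\begin{gather}
[p,f^{s'}][p,f^s] \equiv [p,f^s], \qquad
[p,w^s][p,f^s] \equiv [p,w^s], \label{eq:B1}\\
[p,f^s][q,f^{s'}] \equiv [q,f^{s'}][p,f^s], \qquad
[p,f^s][q,w^{s'}][p,f^s] \equiv [p,f^s][q,w^{s'}], \label{eq:B2}\\
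\Bigl(\prod_{n \in N} [p+n,f^{\eta_n}]\Bigr) [p,w^s] \equiv
\Bigl(\prod_{n \in N} [p+n,f^{\eta_n}]\Bigr) [p,f^s]. \label{eq:B3}
\end{gather}

Let $M$ be a product of blocks that writes at $p$, and let $s$ be the last spin
that it writes there. We claim that
\begin{equation}\label{eq:recall}
M [p,f^s] \equiv M.
\end{equation}
Write $M = M'[q,a]$. If $q = p$, the claim follows from \eqref{eq:B1}.
Otherwise $M' \equiv M'[p,f^s]$ by induction on the number of blocks, and
\eqref{eq:B1} and \eqref{eq:B2} give
\[
M[p,f^s] \equiv M'[p,f^s][q,a][p,f^s] \equiv M'[p,f^s][q,a] \equiv M.
\]
It follows that $M[p,w^s] \equiv M[p,f^s]$ for any $s$, whenever $M$ writes at
every site of $p+N$. Indeed, we can append to $M$ forced blocks at these sites
by \eqref{eq:recall}, apply \eqref{eq:B3}, and remove the appended blocks.

Put $(z',\sigma') = m \cdot xu = m \cdot xv$. By Lemma~\ref{lem:blocks},
$xu \equiv B C j(z')$, where $B$ lists the writes of $x$ and $C$ those of $u$.
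By the previous paragraph, $BC \equiv B\overline{C}$, where $\overline{C}$ is
obtained from $C$ by making every block forced. Let
$W = \prod_{p \in \Lambda} [p,f^{\sigma'(p)}]$, in some fixed order. By
\eqref{eq:recall}, $B\overline{C} \equiv B\overline{C}W$. Each block of
$\overline{C}$, starting from the last, can be moved to the right by
\eqref{eq:B2} until it meets the block of $W$ at the same site, which absorbs it
by \eqref{eq:B1}. Hence $xu \equiv B W j(z')$, and the same holds for $xv$.
\end{proof}

Let us turn the rules into substitutions that preserve length. As in
\cite{BGKL}, a blank word will provide working space. Let $\ell \geq 2$ be the
largest length of a side of a rule. The auxiliary dictionary $D_0$ has one word
$\word{u}$ for each program $u$ of length at most $\ell$. The \emph{blank} is
$\square = \word{\varepsilon}$. For $y \in D_0^*$, let $\pr(y)$ be the
concatenation of the programs of its words, and put
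\[
m \cdot y = m \cdot \pr(y), \qquad
q_m(y) = (\ell+1)^{-|y|}\, Q_m\bigl(\pr(y)\bigr).
\]
Then $q_m$ is a probability measure on $D_0$,
$q_m(yy') = q_m(y) q_{m \cdot y}(y')$, and
\[
\theta = \inf\{ q_m(a) : m \text{ a state},\ a \in D_0 \} > 0.
\]
Let $\Pi$ be the Markov kernel that leads from $m$ to $m \cdot a$, where $a$ is
drawn from $q_m$.

Let $\PP_0$ be the set of pairs of distinct strings $y, y' \in D_0^2$ whose
programs are equal or differ by one application of a rule. Put
$\beta_0(y,y') = \log\bigl(q_m(y')/q_m(y)\bigr)$. By Lemma~\ref{lem:sound}, this
does not depend on $m$, and any path from a string $x$ to a string $x'$ has
weight $\log\bigl(q_m(x')/q_m(x)\bigr)$, for every $m$.

Let $\omega \in D_0^{\Z}$ be rich. To the left of any position, its program
contains $o$, and contains a block at each site. Consequently each coordinate of
$m \cdot \omega_{-k:n}$ is independent of $k$ and $m$ for large $k$. This defines
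states $m_n = m_n(\omega)$ such that $m_n = m_{n-1} \cdot \omega_n$. The state
$m_0$ is measurable with respect to the $\sigma$-algebra $\FF_0$ generated by
$(\omega_k)_{k \leq 0}$.

\begin{lemma}\label{lem:connect}
Let $\omega$ be rich, and let $y, y' \in D_0^n$ be such that
$m_0 \cdot y = m_0 \cdot y'$. Then $\omega_{-k:0}\, y \sim \omega_{-k:0}\, y'$
for all large $k$. Moreover, $\PP_0$ is irreducible.
\end{lemma}

\begin{proof}
Two strings with the same length and the same program are connected. Indeed, a
substitution can move the first instruction of a word to the end of the
previous word, if the latter has fewer than $\ell$ instructions. Repeating this
packs the program to the left, and the result depends only on the program and
on the length.

Choose $k_0$ such that $x = \omega_{-k_0:0}$ begins with $\word{o}$ and writes
at all the sites required by Lemma~\ref{lem:complete}. This lemma, with
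$m = m_{-k_0-1}$, gives programs $\pr(xy) = u_0, \dots, u_J = \pr(xy')$, each
obtained from the previous one by one rule. Let $L = 2 + \max_i |u_i|$. Write one
step as $u_i = v b v'$ and $u_{i+1} = v b' v'$, where $b$ and $b'$ are the sides
of a rule. Spell $v$ and $v'$ with one instruction per word, put $\word{b}$ or
$\word{b'}$ between them, and add blanks on the right up to length $L + |xy|$.
The two strings so obtained are equal or differ by one substitution. With the
first paragraph, this proves that $\square^L xy \sim \square^L xy'$. For large
$k$, the string $\omega_{-k:-k_0-1}$ contains $L$ blanks, so that it is connected
to a string ending with $\square^L$. This proves the first statement.

Let $\omega'$ differ from $\omega$ at finitely many positions, which we may
assume to be positive. Run the positive halves of both sequences from $m_0$.
After an occurrence of $\word{o}$ to the right of all the differences, the two
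runs have the same pointers and perform the same writes. At that time their
memories differ at finitely many sites, and each of these sites is written
again later, since $\omega$ is rich. Thus
$m_0 \cdot \omega_{1:n} = m_0 \cdot \omega'_{1:n}$ for large $n$, and the first
statement applies.
\end{proof}

The next lemma shows that the substitution rules leave no room for phases other
than the records of the machine.

\begin{lemma}\label{lem:past}
A stationary probability measure $\mu$ carried by rich sequences is a phase of
$(\PP_0,\beta_0)$ if and only if, almost surely,
\begin{equation}\label{eq:past}
\mu(\omega_1 = a \mid \FF_0) = q_{m_0}(a), \qquad a \in D_0.
\end{equation}
\end{lemma}

\begin{proof}
If \eqref{eq:past} holds, then $\mu(x) = \E[q_{m_0}(x)]$ for every string $x$,
and \eqref{eq:sub} follows from Lemma~\ref{lem:sound}.

Conversely, let $\mu$ be a phase. For $y \in D_0^n$, write
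$\mu^0(y) = \mu(\omega_{1:n} = y \mid \FF_0)$. If $y' \in D_0^n$ and
$m_0 \cdot y' = m_0 \cdot y$, Lemma~\ref{lem:connect} shows that for large $k$
\[
\frac{\mu(\omega_{-k:0}\, y')}{\mu(\omega_{-k:0}\, y)}
= \frac{q_{m_{-k-1}}(\omega_{-k:0}\, y')}{q_{m_{-k-1}}(\omega_{-k:0}\, y)}
= \frac{q_{m_0}(y')}{q_{m_0}(y)}.
\]
By martingale convergence, $\mu^0(y) q_{m_0}(y') = \mu^0(y') q_{m_0}(y)$ almost
surely on this event. Summing over all such $y'$, we get
\[
\mu^0(y)\, \Pi^n\bigl(m_0, \{m_0 \cdot y\}\bigr) \leq q_{m_0}(y).
\]
Let $h = \E \log\bigl(\mu^0(\omega_1)/q_{m_0}(\omega_1)\bigr)$. This is the mean
of a Kullback divergence, so that $h \geq 0$, with equality only if
\eqref{eq:past} holds. By stationarity and the chain rule,
\begin{equation}\label{eq:nh}
n h = \E \log \frac{\mu^0(\omega_{1:n})}{q_{m_0}(\omega_{1:n})}
\leq - \E \log \Pi^n\bigl(m_0, \{m_n\}\bigr).
\end{equation}
We will show that the right-hand side is negligible compared with $n$, by
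exhibiting many strings that lead from $m_0$ to $m_n$.

Fix an integer $R \geq 1$. Cut $\omega$ just before each occurrence of
$\word{o}$. Call the pieces \emph{excursions}, and call an excursion \emph{long}
when it has more than $R$ words. An instruction increases
$\max_i \|p_i\|_\infty$ by at most one. Hence a string of at most $R$ words that
begins with $\word{o}$ writes only in the box
$\Lambda_R = \{p : \|p\|_\infty \leq R\ell\}$.

Suppose that $\word{o}$ occurs in $\omega_{1:n}$, and write
$\omega_{1:n} = x_0 x_1 \cdots x_J x'$, where $x_0$ is the part before the first
$\word{o}$, $x'$ begins with the last one, and $x_1, \dots, x_J$ are excursions.
Let $\overline{x}$ be $x_0$ followed by the long excursions among
$x_1, \dots, x_J$, in their order, and put $T = |\overline{x}| + |x'|$. Let
$\sigma'$ be the memory of $m_0 \cdot x_0 \cdots x_J$. Let $\zeta$ spell the
program $\prod_{p \in \Lambda_R} [p,f^{\sigma'(p)}]$ with one instruction per
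word. Its length $b_R$ depends only on $R$.

Assume that $T + b_R \leq n$. Let $y$ be any string of length $n - T - b_R$ with
the word $\word{o}$ at each of its positions $1, R+1, 2R+1, \dots$ Then
\[
m_0 \cdot \overline{x}\, y\, \zeta\, x' = m_n.
\]
Indeed, compare this run with that of $\omega_{1:n}$, up to the beginning of
$x'$. Outside $\Lambda_R$, only $x_0$ and the long excursions write. They perform
the same writes in both runs, because each excursion begins by resetting the
pointers. Inside $\Lambda_R$, the string $\zeta$ restores $\sigma'$. The memories
therefore agree, and $x'$ begins by resetting the pointers.

From any state, the admissible strings $y$ have total probability at least
$\theta^{1+n/R}$. Consequently
\[
\Pi^n\bigl(m_0,\{m_n\}\bigr) \geq \theta^{\,T + b_R + 1 + n/R}.
\]
Put $T = n$ when $\word{o}$ does not occur in $\omega_{1:n}$. The bound then
holds in all cases, because its left-hand side is always at least $\theta^n$.

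Let $\psi_R$ be the probability that the origin lies in a long excursion. Each
of $x_0$ and $x'$ is contained in one excursion, so that
$\E T \leq 2R + n\psi_R$. Dividing \eqref{eq:nh} by $n$ and letting
$n \to \infty$, we obtain $h \leq (\psi_R + 1/R) \log(1/\theta)$. Excursions are
almost surely finite, so that $\psi_R \to 0$ as $R \to \infty$, and $h = 0$.
\end{proof}

\begin{lemma}\label{lem:inv}
There is a probability measure $\pi$ on $(\Z^d)^2$ such that the invariant
probability measures of $\Pi$ are exactly the measures $\pi \otimes g$, where
$g \in \GG(\Phi)$.
\end{lemma}

\begin{proof}
Group the writes through pointer $i$ into one type, and let each other
instruction be its own type. In every state, each type has probability
$\kappa$. Given that a write through pointer $i$ is drawn, the memory undergoes
$K_{p_i}$. We can therefore run the machine in two stages. We first draw
independently the lengths of the words and the types of their instructions,
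which determine the pointers and the sites to be updated. We then apply the
kernels $K_p$ at these sites.

The word $\word{o}$ has probability $\kappa_0 = \kappa^2/(\ell+1)$ in every
state. Let $\Pi'$ be the kernel $\Pi$ conditioned on drawing another word. If a
probability measure $\nu$ on states has memory marginal $g$, then
$\nu\Pi = \kappa_0\, \delta_{(0,0)} \otimes g + (1-\kappa_0)\nu\Pi'$. By
iteration, $\nu$ is invariant if and only if it is equal to
\[
\nu_g = \sum_{k \geq 0} \kappa_0 (1-\kappa_0)^k
\bigl(\delta_{(0,0)} \otimes g\bigr) (\Pi')^k
= \E\bigl[ \delta_Z \otimes g K_{X_1} \cdots K_{X_V} \bigr].
\]
Here $Z$ is the final pair of pointers, and $X_1, \dots, X_V$ are the updated
sites, in a run of $\Pi'$ of geometric length. Their joint law does not depend
on $g$. Moreover $\E V < \infty$, and $\mathbb{P}(V = 1, X_1 = p) > 0$ for every
site $p$. Let $\pi$ be the law of $Z$. If $g \in \GG(\Phi)$, then
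$\nu_g = \pi \otimes g$, and this measure is invariant.

It remains to show that the memory marginal $g$ of an invariant measure is a
Gibbs measure. We know that
\begin{equation}\label{eq:fixed}
g = \E\bigl[ g K_{X_1} \cdots K_{X_V} \bigr],
\end{equation}
and we use the free energy method of \cite{Holley}. For a cube $\Lambda$
centered at the origin, and a probability measure $g'$ with marginal
$g'_\Lambda$ on $S^\Lambda$, consider the convex functional
\[
F(g') = \sum_{\sigma \in S^\Lambda} g'_\Lambda(\sigma)
\Bigl[ \log g'_\Lambda(\sigma) + \sum_{A \subset \Lambda} \Phi_A(\sigma) \Bigr].
\]
Let $\partial\Lambda = \{p \in \Lambda : p + N \not\subset \Lambda\}$. The kernel
$K_p$ preserves the marginal on $\Lambda \setminus \{p\}$. If
$p \notin \Lambda$, it leaves $F$ unchanged. If $p \in \partial\Lambda$, it
increases $F$ by at most $C = \log|S| + 2\sum_{A \ni 0} \|\Phi_A\|_\infty$. If
$p \in \Lambda \setminus \partial\Lambda$, the chain rule for the Kullback
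divergence $\KK$ gives
\[
F(g') - F(g'K_p) = \KK\bigl(g'_\Lambda, (g'K_p)_\Lambda\bigr) \geq 0.
\]
By \eqref{eq:fixed} and Jensen's inequality,
$F(g) \leq \E F(gK_{X_1} \cdots K_{X_V})$. Hence, for
$p \in \Lambda \setminus \partial\Lambda$,
\[
\mathbb{P}(V = 1, X_1 = p)\, \KK\bigl(g_\Lambda, (gK_p)_\Lambda\bigr)
\leq C\, \E \bigl| \{ k \leq V : X_k \in \partial\Lambda \} \bigr|.
\]
Fix $p$ and let $\Lambda$ grow to $\Z^d$. The right-hand side tends to $0$ by
dominated convergence, whereas the left-hand side is non-negative and
non-decreasing. It therefore vanishes, and $gK_p = g$.
\end{proof}

\begin{lemma}\label{lem:bij}
The formula
\begin{equation}\label{eq:mug}
\widehat{\mu}_g(x) = \int q_m(x)\, (\pi \otimes g)(dm), \qquad x \in D_0^*,
\end{equation}
defines an affine homeomorphism from $\GG(\Phi)$ onto the set of phases of
$(\PP_0,\beta_0)$.
\end{lemma}

\begin{proof}
Under a phase, the law of $m_0$ is invariant under $\Pi$, by \eqref{eq:past}.
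It is therefore of the form $\pi \otimes g$, and the phase is given by
\eqref{eq:mug}.

Conversely, let $g \in \GG(\Phi)$. Consider the stationary Markov chain
$(M_n,\omega_n)_{n \in \Z}$ in which $M_n$ has law $\pi \otimes g$, $\omega_n$ is
drawn from $q_{M_{n-1}}$, and $M_n = M_{n-1} \cdot \omega_n$. Each word has
conditional probability at least $\theta$ at each step, so that $\omega$ is
almost surely rich. Hence $M_n = m_n(\omega)$, and the law $\widehat{\mu}_g$ of
$\omega$ satisfies \eqref{eq:past}. It is thus a phase. It determines $g$, which
is the law of the memory of $m_0(\omega)$.

The map is clearly affine. For fixed $z$ and $x$, the function
$\sigma \mapsto q_{(z,\sigma)}(x)$ is bounded by one and depends on finitely many
spins. The map is therefore continuous, and it is a homeomorphism because
$\GG(\Phi)$ is compact.
\end{proof}

We still have to obtain substitutions that change a single word. Identify $D_0$
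with the cyclic group of the same cardinality, in such a way that $\square = 0$
and $\word{t_1^{e_1} t_1^{-e_1}} = 1$. Let $D = D_0 \times D_0$, and write its
words as $a = (a^-,a^+)$. For $x \in D^L$, define $\nabla x \in D_0^{L-1}$ by
$(\nabla x)_k = x_k^+ + x_{k+1}^-$. Let $\PP$ be the set of pairs
$\{ayb, ay'b\}$ such that $\{\nabla(ayb), \nabla(ay'b)\} \in \PP_0$, and put
\[
\beta(ayb,ay'b) = \beta_0\bigl(\nabla(ayb), \nabla(ay'b)\bigr).
\]
We describe $\chi \in D^{\Z}$ by the coordinates
$\omega_k = \chi_k^+ + \chi_{k+1}^-$ and $\xi_k = \chi_k^+$. The map
$\chi \mapsto (\omega,\xi)$ is a homeomorphism onto $D_0^{\Z} \times D_0^{\Z}$
that commutes with the shift. Let $U$ be the uniform product measure on
$D_0^{\Z}$.

\begin{lemma}\label{lem:single}
The family $\PP$ is irreducible. In the coordinates $(\omega,\xi)$, the phases
of $(\PP,\beta)$ are the measures $\widehat{\mu} \otimes U$, where
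$\widehat{\mu}$ is a phase of $(\PP_0,\beta_0)$.
\end{lemma}

\begin{proof}
A $\PP$-substitution of the word $\chi_k$ performs a $\PP_0$-substitution
$\omega_{k-1}\omega_k \to \omega'_{k-1}\omega'_k$, adds $\omega'_k - \omega_k$ to
$\xi_k$, and changes no other coordinate. Every $\PP_0$-substitution lifts in
this way, whatever the value of $\xi$.

Let $T_k$ be the map that adds $1$ to $\xi_k$ and fixes the other coordinates.
Suppose that $\omega_k = 0$. Change $\omega_k$ to $1$ by a substitution at the
positions $(k-1,k)$, and then back to $0$ by a substitution at the positions
$(k,k+1)$. Both are allowed by (R1). The lifted path has weight zero and
performs $T_k$. If $\omega$ is rich and $\omega_k \neq 0$, first bring the nearest
blank on the right to position $k$, by exchanging it with its neighbors. Then
perform the above loop, and undo the exchanges. The exponents of the exchanges
cancel, and so do their effects on $\xi$. Thus, whenever $\omega$ is rich, $T_k$
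is performed by a path of weight zero.

If $\chi$ is rich, so is $\omega$. To reach a finite modification
$(\omega',\xi')$, we lift a path from $\omega$ to $\omega'$, given by
Lemma~\ref{lem:connect}, and then correct finitely many coordinates of $\xi$ with
the maps $T_k$. Hence $\PP$ is irreducible.

Let $\mu$ be a phase of $(\PP,\beta)$. The rich sequences are covered by
countably many disjoint cylinders, on each of which $T_k$ is performed by a
fixed path of weight zero. By \eqref{eq:subA}, $\mu$ is invariant under every
$T_k$. It is therefore of the form $\widehat{\mu} \otimes U$, with
$\widehat{\mu}$ stationary.

Consider finally any measure $\mu$ of this form. The string $\chi_{1:L}$ is in
one to one correspondence with $(\omega_0 - \xi_0, \xi_{1:L}, \omega_{1:L-1})$,
so that
\[
\mu(x) = |D_0|^{-L-1}\, \widehat{\mu}(\nabla x), \qquad x \in D^L.
\]
Since $\nabla$ is onto and substitutions lift, $\mu$ satisfies \eqref{eq:sub} for
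$(\PP,\beta)$ if and only if $\widehat{\mu}$ does for $(\PP_0,\beta_0)$.
Moreover, if $\omega$ is rich, then $\chi$ is rich for $U$-almost every $\xi$, by
the Borel--Cantelli lemma. Thus $\mu$ is a phase if and only if $\widehat{\mu}$
is one.
\end{proof}

Proposition~\ref{prop:main} now follows from Lemmas~\ref{lem:bij}
and~\ref{lem:single}, with $\mu_g = \widehat{\mu}_g \otimes U$. The potential
enters only the probabilities of the instructions, so that $D$ and $\PP$ do not
depend on it. To obtain \eqref{eq:read}, take
$E_s = \{x \in D^2 : \nabla x = \word{\rho_1 w_1^s}\}$. We have
$q_{(z,\sigma)}(\word{\rho_1 w_1^s}) = \kappa_0[\Gamma(s \mid \sigma_N) -
\lambda]$, and $\int \Gamma(s \mid \sigma_N)\, g(d\sigma) = g(\sigma(0) = s)$ for
a Gibbs measure $g$. \qed

\section{Examples}

\subsection{Some explicit phase diagrams}

By Propositions~\ref{prop:elem} and~\ref{prop:main}, the ergodic phases
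correspond to the extreme Gibbs measures.

Take $d = 2$, $r = 1$, $S = \{-1,1\}$, and the Ising potential
$-J\sigma(p)\sigma(p')$ on nearest neighbors, with $J > 0$. The family $\PP$ is
fixed, and the exponents are real analytic functions of $J$. Put
$J_c = \frac12\log(1+\sqrt2)$. There is one Gibbs measure for $J \leq J_c$, and
there are exactly two extreme ones for $J > J_c$ \cite{Aizenman,Higuchi}. Their
magnetizations are $\pm(1 - \sinh(2J)^{-4})^{1/8}$ \cite{Yang,BGJS}. The Markov
substitute model has therefore one phase for $J \leq J_c$, and exactly two
ergodic phases $\mu_+$ and $\mu_-$ for $J > J_c$. By \eqref{eq:read},
\[
\mu_\pm(E_1) - \mu_\pm(E_{-1}) = \pm\kappa_0
\bigl(1 - \sinh(2J)^{-4}\bigr)^{1/8}.
\]
The two texts can be told apart by counting pairs of consecutive words, although
they have the same exponents and the same conditional laws.

For the planar Potts model with $k \geq 2$ colors, below its critical
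temperature, there are exactly $k$ extreme Gibbs measures \cite{CDIV}. An
irreducible model can thus have any finite positive number of ergodic phases. It
can also have infinitely many, since the three-dimensional Ising model at low
temperature has infinitely many extreme Gibbs measures \cite{Dobrushin}. These
include interface states, which are not translation invariant in $\Z^3$ but
still give stationary ergodic texts.

\subsection{Links with Markov chains}

Our family $\PP$ is contained in the family that characterizes Markov chains in
\cite[Section 4.2]{CM}. Irreducibility says that each missing substitution can
be simulated within a finite context, in any rich text. This cannot be
strengthened to all texts without losing the phase transition.

\begin{prop}\label{prop:markov}
Assume that the condition defining irreducibility holds for every
$\omega \in D^{\Z}$, rich or not. Then $(\PP,\beta)$ has at most one stationary
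Markov substitute measure, and such a measure is a Markov chain of finite order.
\end{prop}

\begin{proof}
Consider the set of sequences $\omega$ such that $\omega_{-n:n}$ is connected to
all its modifications at the origin. These sets are open, increase with $n$ and
cover $D^{\Z}$. By compactness, one of them, with $n \geq 1$, is the whole space.
Changing one word at a time, we get $x_1 y x_2 \sim x_1 y' x_2$ for all
$x_1, x_2 \in D^n$ and all strings $y, y'$ of equal lengths.

A stationary Markov substitute measure has therefore full support. Cut the text
into blocks of length $n$. As in Proposition~\ref{prop:elem}, the conditional law
of a block given all the others is positive and determined by $\beta$. Here it
depends only on the two adjacent blocks. A positive homogeneous Markov
specification on $\Z$ with a finite state space has a single Gibbs measure, and
this measure is a Markov chain \cite[Theorem 3.5]{Georgii}.
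\end{proof}

\section{Reversible particle systems}

Given the model of Proposition~\ref{prop:main}, let a word $y$ with neighbors
$a$ and $b$ jump to $y'$ at rate $\exp\bigl(\beta(ayb,ay'b)/2\bigr)$ if
$\{ayb,ay'b\} \in \PP$, and at rate $0$ otherwise. This is a translation
invariant nearest neighbor particle system on $\Z$, with finitely many states per
site, and \eqref{eq:sub} is its detailed balance equation. Its shift ergodic
reversible measures with full support are therefore in one to one correspondence
with the extreme points of $\GG(\Phi)$.

No conserved density distinguishes these measures. Indeed, let $\varphi$ be a
local function, and suppose that substitutions leave unchanged the formal sum of
its translates. By irreducibility, so does any finite modification of a rich
sequence, and hence, by density, of any sequence. Replacing $\omega_{1:n}$ by a
constant string and letting $n \to \infty$, we see that $\varphi$ has the same
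mean under all stationary measures.

The coexistence is of a different kind from that found by \cite{Gacs}, whose
one-dimensional systems have positive rates but are not reversible. In the
reversible setting \eqref{eq:sub}, Proposition~\ref{prop:markov} shows that some
rates have to vanish.

\section{Conclusion}

On a finite union of components, a Markov substitute model is a
finite-dimensional exponential family \cite{CM}. We have seen that on an
infinite text the exponents may fail to determine the process, even for an
irreducible model whose substitutions change one word at a time. The set of
phases can be that of any finite range Gibbs model with finitely many spin
values, in any dimension. Estimating the exponents is then not enough to
predict word frequencies, and the phase has to be estimated as well.

Our classification concerns the measures under which every string occurs. The
models also admit degenerate stationary measures that omit some strings, and we
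have not described those. We have also made no attempt to keep the dictionary
small, and it would be interesting to know the smallest irreducible family with
two phases.

\end{document}
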